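\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{xcolor}
\usepackage{framed}
\definecolor{shadecolor}{gray}{0.9}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\hc}{\hat{c}}
\newcommand{\questionbox}[2]{\begin{center}\begin{minipage}{0.95\linewidth}\noindent\textbf{Question #1.} \textit{#2}\end{minipage}\end{center}}
\newcommand{\resultbox}[3]{\begin{shaded}\noindent\textbf{Result #1} (Theorem~\ref{#2})\textbf{.} \emph{#3}\end{shaded}}

\title{Which Cost Values Guarantee Weighted EFX for Additive Chores?}
\author{Claude}
\date{Autonomous unpublished manuscript}

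\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible chores to agents with additive costs and unequal weights.
Lin, Wu and Zhou (2026) proved that an allocation that is weighted envy-free up to any item (WEFX) and fractionally Pareto optimal (fPO) exists when all costs lie in $\{0,1\}$, and that WEFX can fail for costs in $\{1,4\}$ or $\{0,1,3\}$.
We ask exactly which sets of cost values guarantee WEFX for all weights.
For every number $n\geq 3$ of agents, we show that a set does so if and only if it is contained in $\{0,a\}$ or in $[a,2a]$ for some $a>0$.
It guarantees WEFX together with fPO if and only if, in addition, it has at most two elements.
The positive side rests on a more general theorem.
Call an additive cost function triangular if no chore costs more than two other chores together.
We give a picking sequence that computes a WEFX allocation in polynomial time whenever each agent is either binary or triangular, and the two kinds of agents may be mixed.
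On the negative side, for every $k>2$ and every $n\geq3$ we construct an instance with costs in $\{1,k\}$ that has no WEFX allocation.
\end{abstract}

\section{Introduction}
In the fair allocation of indivisible chores, a set $M$ of $m$ tasks has to be divided among a set $N$ of $n$ agents, and each agent $i$ measures her burden by an additive cost function $c_i$.
Since chores cannot be split, some envy is usually unavoidable, and the aim is to keep it small.
Envy-freeness up to one item (EF1) asks that an agent's envy vanish when she drops her most costly chore.
Envy-freeness up to any item (EFX)~\cite{CKMPSW19} asks that it vanish even when she drops her cheapest one.
He and Tao~\cite{HT26} showed that EFX cannot always be achieved for additive chores, so an exact guarantee must restrict the instances.
One restriction that works is to allow only the costs $0$ and $1$.
For these \emph{binary} costs, Tao et al.~\cite{TWYZ25} obtained EFX together with fractional Pareto optimality (fPO).

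\paragraph{Weighted Setting.}
When agents owe different shares of the work, each agent $i$ has a weight $w_i>0$, and bundles are compared by cost per unit of weight~\cite{CISZ21}.
The weighted version of EF1 can always be achieved for additive chores~\cite{SHY24,WZZ25}.
The weighted version of EFX, called WEFX, can fail with only two agents~\cite{SHY24}.
Lin, Wu and Zhou~\cite{LWZ26} asked under which conditions WEFX allocations of chores exist, and proved that binary costs admit WEFX and fPO allocations for all weights.
They also tested two additive extensions of binary costs and found a counterexample in each: a bi-valued instance with costs in $\{1,4\}$, and a restricted additive instance with costs in $\{0,1,3\}$.

These examples rule out two classes of instances, but they do not say how much depends on the numbers $4$ and $3$.
The numbers matter to a designer, who chooses the scale on which the agents rate the chores.
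She could offer the ratings $\{0,1\}$, or $\{1,2\}$, or $\{0,9,10\}$, or all integers from $5$ to $10$.
She would like to know which of these scales ensure that a WEFX allocation exists, whatever the weights and ratings turn out to be.

\questionbox{1}{Is $\{0,1\}$ the only set of cost values that guarantees WEFX, up to scaling and taking subsets? If not, what are the others?}

\paragraph{Efficiency.}
For binary costs, WEFX comes with fPO at no extra expense.
For goods, the two properties remain compatible on bi-valued instances~\cite{LZ26}.
Thus it is natural to ask whether efficiency shortens the list.

\questionbox{2}{Which sets of cost values guarantee an allocation that is both WEFX and fPO?}

\subsection{Our Contribution}
We answer Question~1 for every $n\geq3$ and Question~2 for every $n\geq2$.
All costs in this paper are additive.

\paragraph{WEFX Beyond Binary Costs.}
We call a cost function \emph{triangular} if any two distinct chores together cost at least as much as any single chore.
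This holds whenever the agent's costs are within a factor of two of each other.
It also holds for additive leveled costs, under which a bundle with more chores is always more costly.
A triangular function may take arbitrarily many values, and different agents may rank the chores differently.

\resultbox{1}{thm:existence}{If every agent's additive cost function is binary or triangular, then for arbitrary weights a WEFX allocation exists and can be computed in polynomial time.}

Binary and triangular agents may appear in the same instance, so Result~1 contains the WEFX guarantee of~\cite{LWZ26}.
The algorithm groups zero-cost chores, fixes the number of turns of each agent, and then orders the turns by a priority that depends on these numbers.
From a triangular agent it needs only a ranking of the chores.

\paragraph{The Cost Sets That Guarantee WEFX.}
We then show that Result~1 covers every set of cost values for which a guarantee is possible.

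\resultbox{2}{thm:classification}{For every $n\geq3$, a set of cost values guarantees WEFX for $n$ agents with additive costs and arbitrary weights if and only if it is contained in $\{0,a\}$ or in $[a,2a]$ for some $a>0$.}

In particular, with at least three agents, costs in $\{1,k\}$ with $k\geq1$ guarantee WEFX exactly when $k\leq2$.
The main step is a counterexample for every $k>2$, in which one agent is much heavier than the others and all chores but two are identical.

\paragraph{The Cost Sets That Guarantee WEFX and fPO.}
When there are two cost values with ratio at most two, ties in our picking sequence can be broken so that the outcome is fPO.
With any three cost values, WEFX and fPO can conflict.

\resultbox{3}{thm:efficient}{For every $n\geq3$, a set of cost values guarantees WEFX and fPO for $n$ agents with additive costs and arbitrary weights if and only if it is contained in $\{0,a\}$ or in $\{a,b\}$ for some $0<a\leq b\leq2a$. For $n=2$, it does so if and only if it has at most two elements. In all positive cases, such an allocation can be computed in polynomial time.}

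The case $\{0,a\}$ of Result~3 is the theorem of~\cite{LWZ26}.
Table~\ref{tab:summary} summarizes the two classifications.

\begin{table}[ht]
\centering
\caption{Guarantees for $n\geq3$ agents with additive costs and arbitrary weights}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Set of cost values & WEFX & WEFX and fPO\\
\midrule
At most one positive value & Yes~\cite{LWZ26} & Yes~\cite{LWZ26}\\
Two values, contained in some $[a,2a]$ & Yes & Yes\\
Three or more values, contained in some $[a,2a]$ & Yes & No\\
Any other set & No & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{EFX for Chores with Equal Weights.}
Three earlier results are close to our positive ones.
Gafni et al.~\cite{GHLT23} established EFX for leveled preferences.
He and Tao~\cite[Section~5.7]{HT26} noted that a round-robin argument gives EFX when each agent $i$ has costs in $\{1,r_i\}$ with $1\leq r_i\leq2$.
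Lin et al.~\cite{LWZ25} computed EFX and fPO allocations for costs in $\{1,2\}$.
For additive costs, Results~1 and~3 extend these guarantees to larger classes and to arbitrary weights.
For unrestricted additive costs, Garg and Murhekar~\cite{GM25} proved that a $2$-approximation of EFX always exists.

\paragraph{Weighted Fairness.}
Mahara~\cite{Mah25} showed that weighted EF1 is compatible with fPO for all additive chores.
For goods, WEFX and fPO allocations exist under binary~\cite{NT25} and bi-valued~\cite{LZ26} valuations.
Hence the threshold at ratio two in Result~2 has no counterpart for bi-valued goods.

\paragraph{Picking Sequences.}
Our algorithm uses several known tools.
The numbers of turns come from Adams's apportionment method~\cite{BY82}, whose connection to weighted EF1 is studied in~\cite{CSS21}.
Comparing bundles through integrals follows the analyses of weighted picking sequences in~\cite{LLW22,WZZ25}.
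Our grouping of zero-cost chores resembles the bundling steps used for mixed manna~\cite{LLTZ26,Teh26}.
To our knowledge, the order of the turns, which is what yields WEFX, is new.

\section{Preliminary}\label{sec:prelim}
An instance consists of agents $N=\{1,\dots,n\}$ with positive weights $w_1,\dots,w_n$, a set $M$ of $m$ chores, and costs $c_i(e)\geq0$ for $i\in N$ and $e\in M$.
We write $c_i(S)=\sum_{e\in S}c_i(e)$ for $S\subseteq M$.
An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles.
Following~\cite{LWZ26}, let
\[
\hc_i(S)=\max_{e\in S}c_i(S\setminus\{e\}),\qquad \hc_i(\emptyset)=0.
\]

\begin{definition}[WEFX]
Agent $i$ is WEFX towards agent $j$ in $\bX$ if
\[
\frac{\hc_i(X_i)}{w_i}\leq\frac{c_i(X_j)}{w_j}.
\]
The allocation is WEFX if this holds for all $i\neq j$.
\end{definition}

\begin{definition}[fPO]
A fractional allocation may split each chore among the agents, with costs extended linearly.
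An allocation is fPO if every fractional allocation that lowers some agent's cost raises the cost of another agent.
\end{definition}

Both notions are unchanged if all weights, or all costs of one agent, are multiplied by a positive constant.
We therefore do not require the weights to sum to one.
Statements about running time assume rational inputs.

\begin{definition}[Binary and Triangular Costs]
A cost function $c_i$ is \emph{binary} if, after scaling, $c_i(e)\in\{0,1\}$ for all $e\in M$.
It is \emph{triangular} if $c_i(e)\leq c_i(f)+c_i(g)$ for all $e,f,g\in M$ with $f\neq g$.
\end{definition}

\begin{definition}[Guarantee]
A \emph{cost set} is a nonempty set $V$ of nonnegative reals.
It \emph{guarantees} a property for $n$ agents if every instance with $n$ agents, arbitrary weights, any number of chores, and all costs $c_i(e)$ in $V$ has an allocation with that property.
\end{definition}

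We use the following standard certificate of efficiency.

\begin{lemma}\label{lem:multipliers}
Suppose there are $y_1,\dots,y_n>0$ such that $\bX$ gives each chore $e$ to an agent who minimizes $y_ic_i(e)$. Then $\bX$ is fPO.
\end{lemma}
\begin{proof}
Such an allocation minimizes $\sum_i y_ic_i(X_i)$ over all fractional allocations, and a Pareto improvement would lower this sum.
\end{proof}

We also use the following theorem in Section~\ref{sec:fpo}.

\begin{theorem}[Lin, Wu and Zhou~\cite{LWZ26}]\label{thm:lwz}
If all agents have binary additive costs, then for arbitrary weights a WEFX and fPO allocation exists and can be computed in polynomial time.
\end{theorem}

\section{WEFX Allocations for Binary and Triangular Costs}\label{sec:existence}
In this section, every agent is binary or triangular.
An agent who is both is treated as binary, and the costs of binary agents are scaled to lie in $\{0,1\}$.
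Section~\ref{sec:units} prepares the instance, Section~\ref{sec:sequence} defines the picking sequence, and Section~\ref{sec:fairness} proves that its outcome is WEFX.

\paragraph{High-Level Idea.}
Consider two agents with weights $3$ and $5$, and four chores that cost $1,1,2,2$ to both.
The reversed weighted picking sequence of~\cite{WZZ25} gives each agent one chore of each cost.
This is not WEFX, because $2/3>3/5$.
The number of chores already puts the lighter agent close to violating WEFX, so she should make both of her picks first.
Accordingly, we fix the numbers of turns in advance and let them influence the order.
The order is designed for an agent who pays $1$ for every chore, plus a surcharge of $1$ for every chore picked after some moment.
The comparison for a triangular agent turns out to be an integral of such comparisons and of plain comparisons of bundle sizes.

\subsection{Units and Bundle Sizes}\label{sec:units}
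We partition $M$ into \emph{units}.
Initially, each chore is a unit.
As long as some binary agent has two units of cost zero, we merge these two units.
When this stops, we call a unit with one chore a \emph{single} and a unit with at least two chores a \emph{packet}.

\begin{lemma}\label{lem:units}
The units have the following properties.
\begin{enumerate}
\item[(a)] For each binary agent, at most one unit costs zero, and all other units cost at least $1$.
\item[(b)] Each packet costs zero to some binary agent.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the stopping condition.
Part (b) holds for the agent who caused the merge that formed the packet.
\end{proof}

Let $m'$ be the number of units.
If $m'\leq n$, we give each packet to a binary agent for whom it costs zero.
These agents are distinct by Lemma~\ref{lem:units}(a).
We give the singles to distinct remaining agents.
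Then $\hc_i(X_i)=0$ for all $i$, and the allocation is WEFX.
For the rest of the section, assume $m'>n$.

Agent $i$ will receive $s_i$ units.
Starting from $s_1=\dots=s_n=0$, we repeat the following step $m'$ times: choose an agent $i$ who minimizes $s_i/w_i$, and increase $s_i$ by one.
The first $n$ steps choose distinct agents, so $s_i\geq1$ for all $i$.
Define the \emph{level} of agent $i$ as
\[
L_i=\frac{s_i-1}{w_i}.
\]
The value $L_i$ was the minimum ratio when $i$ was last chosen, and ratios never decrease. Therefore,
\begin{equation}\label{eq:adams}
L_i\leq\frac{s_j}{w_j}\qquad\text{for all }i,j\in N.
\end{equation}

\subsection{A Picking Sequence}\label{sec:sequence}
Agent $i$ has the turns $(i,t)$ for $t=1,\dots,s_i$, with priorities
\[
\pi(i,t)=\frac{s_i-1+\min\{t,\,s_i-1\}}{w_i}.
\]
Turns are executed in non-increasing order of priority.
Ties are broken in favor of the smaller agent index, and then the larger $t$.
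Thus the turns of agent $i$ occur in the order $(i,s_i),(i,s_i-1),\dots,(i,1)$, and her first turn has priority $2L_i$.

\begin{lemma}\label{lem:sequence}
Let $i\neq j$ be two agents.
\begin{enumerate}
\item[(a)] If exactly $r$ turns of $j$ come after the turn $(i,t)$, then $\pi(i,t)\leq(s_j+r)/w_j$.
\item[(b)] If some turn of $j$ comes before the first turn of $i$, then $L_j\geq L_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), if $r=s_j$, then \eqref{eq:adams} gives $\pi(i,t)\leq2L_i\leq2s_j/w_j$.
If $r<s_j$, then the turn $(j,r+1)$ comes before $(i,t)$, and so
\[
\pi(i,t)\leq\pi(j,r+1)\leq\frac{s_j+r}{w_j}.
\]
For (b), that turn of $j$ has priority at least $2L_i$ and at most $2L_j$.
\end{proof}

\paragraph{Algorithm Overview.}
Each packet is reserved for an agent of maximum level among the binary agents for whom it costs zero.
By Lemma~\ref{lem:units}, such an agent exists, and no agent has two reserved packets.
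An agent with a reserved packet takes it in her first turn.
In all other turns, the agent takes a cheapest remaining single.
There are as many of these other turns as there are singles, so a single is always available and all chores are allocated.

\begin{algorithm}[ht]
\caption{WEFX Allocation for Binary and Triangular Costs}
\label{alg:main}
\KwIn{A weighted instance in which every agent is binary or triangular}
Make each chore a unit\;
\While{some binary agent has two units of cost zero}{merge these two units\;}
\If{there are at most $n$ units}{\Return the allocation described in Section~\ref{sec:units}\;}
Compute the sizes $s_i$, the levels $L_i$, and the order of the turns\;
Reserve each packet for a binary agent of maximum level among those for whom it costs zero\;
\For{each turn $(i,t)$ in order}{
\eIf{$t=s_i$ and a packet is reserved for $i$}{give this packet to $i$\;}{give $i$ any remaining single of minimum cost under $c_i$\;}
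}
\KwOut{A WEFX allocation $\bX$}
\end{algorithm}

\subsection{Fairness Guarantees}\label{sec:fairness}
Let $\bX$ be an output of Algorithm~\ref{alg:main}.
The next two lemmas hold regardless of how ties among cheapest singles are broken.

\begin{lemma}\label{lem:binary}
Every binary agent $i$ is WEFX towards every agent $j\neq i$.
\end{lemma}
\begin{proof}
Agent $i$ holds either $s_i$ singles, or a packet of cost zero and $s_i-1$ singles.
In both cases $\hc_i(X_i)\leq s_i-1$.
It suffices to show that $c_i(X_j)/w_j\geq L_i$.

If every unit of $j$ has positive cost for $i$, then $c_i(X_j)\geq s_j$, and \eqref{eq:adams} applies.
Otherwise, $j$ holds the only unit $Z$ with $c_i(Z)=0$, and $c_i(X_j)/w_j\geq(s_j-1)/w_j=L_j$.
We show that $L_j\geq L_i$.
\begin{itemize}
\item If $Z$ is a packet, this follows from the reservation rule.
\item If $Z$ is a single, then no packet is reserved for $i$, and $Z$ is her unique cheapest single.
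She would have taken it in her first turn had it been available.
Hence $j$ took it earlier, and Lemma~\ref{lem:sequence}(b) applies. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:triangular}
Every triangular agent $i$ who is not binary is WEFX towards every agent $j\neq i$.
\end{lemma}
\begin{proof}
Agent $i$ holds $s_i$ singles, so we may assume $s_i\geq2$.
Let $a\leq b$ be the costs, under $c_i$, of her two cheapest chores in $M$.
Every chore costs her at most $a+b$, because she is triangular.
Every packet costs her at least $a+b$, because it contains at least two chores.

Let $x_t$ be the cost of the chore she takes in turn $(i,t)$.
Her picks become weakly more costly over time, so $x_1\geq\dots\geq x_{s_i}$ and $\hc_i(X_i)=x_1+\dots+x_{s_i-1}$.
For $\theta>0$, define
\begin{align*}
u(\theta)&=\bigl|\{t\leq s_i-1:x_t\geq\theta\}\bigr|,\\
v(\theta)&=\bigl|\{Z: Z\text{ is a unit held by }j\text{ and }c_i(Z)\geq\theta\}\bigr|.
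\end{align*}
Then $\hc_i(X_i)=\int_0^{a+b}u(\theta)\,d\theta$ and $c_i(X_j)\geq\int_0^{a+b}v(\theta)\,d\theta$.
On $(0,a]$ we have $u=s_i-1$ and $v=s_j$.
Since $(0,a]$ and $(b,a+b]$ have the same length, we obtain
\begin{align}
\hc_i(X_i)&=\int_a^b u(\theta)\,d\theta+\int_b^{a+b}\bigl(s_i-1+u(\theta)\bigr)\,d\theta,\label{eq:own}\\
c_i(X_j)&\geq\int_a^b v(\theta)\,d\theta+\int_b^{a+b}\bigl(s_j+v(\theta)\bigr)\,d\theta.\label{eq:other}
\end{align}
We compare the integrands on the two intervals.

\paragraph{Case 1: $a<\theta\leq b$.}
We claim that $u(\theta)/w_i\leq L_i\leq v(\theta)/w_j$.
The first inequality holds because $u(\theta)\leq s_i-1$.
Since $a<b$, agent $i$ has a unique cheapest chore $z$, and the only unit that can cost her less than $\theta$ is the single $\{z\}$.
If this is not one of the units of $j$, then $v(\theta)=s_j$, and \eqref{eq:adams} gives the claim.
Otherwise, $j$ took $\{z\}$ before the first turn of $i$.
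Then $v(\theta)/w_j=(s_j-1)/w_j=L_j\geq L_i$ by Lemma~\ref{lem:sequence}(b).

\paragraph{Case 2: $b<\theta\leq a+b$.}
We claim that
\[
\frac{s_i-1+u(\theta)}{w_i}\leq\frac{s_j+v(\theta)}{w_j}.
\]
Let $t=u(\theta)$.
If $t=0$, the claim follows from \eqref{eq:adams}.
Otherwise, $1\leq t\leq s_i-1$, the left-hand side equals $\pi(i,t)$, and $x_t\geq\theta$.
Suppose that $j$ takes exactly $r$ units after the turn $(i,t)$.
Each single among them was available in that turn, so it costs agent $i$ at least $x_t\geq\theta$.
Each packet among them costs her at least $a+b\geq\theta$.
Hence $v(\theta)\geq r$, and Lemma~\ref{lem:sequence}(a) gives the claim.

\medskip
Dividing \eqref{eq:own} by $w_i$ and \eqref{eq:other} by $w_j$, the two cases yield $\hc_i(X_i)/w_i\leq c_i(X_j)/w_j$.
\end{proof}

Algorithm~\ref{alg:main} performs at most $m$ merges, and it sorts and executes at most $m$ turns.
Together with the two lemmas, this proves the main result of the section.

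\begin{theorem}\label{thm:existence}
If every agent's additive cost function is binary or triangular, then for arbitrary weights Algorithm~\ref{alg:main} computes a WEFX allocation in polynomial time.
\end{theorem}

\section{Non-existence of WEFX for the Remaining Cost Sets}\label{sec:nonexistence}
Theorem~\ref{thm:existence} applies to every cost set contained in $\{0,a\}$ or in $[a,2a]$.
In this section, we show that every other cost set fails.
There are two constructions, depending on whether the set contains zero.

\subsection{Zero and Two Positive Values}
The first construction adapts the two-agent, four-item examples of~\cite{SHY24,LWZ26} to arbitrary values and any number of agents.

\begin{example}\label{ex:zero}
Let $0<b<d$ and $n\geq2$.
Agents $1,\dots,n-1$ have weight $1$, and agent $n$ has a weight $W$ with
\[
1<W<\min\left\{\frac{d}{b},\,1+\frac{b}{d}\right\}.
\]
There are $n$ large chores and two further chores $e$ and $f$, with the following costs.
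\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
 & Each large chore & $e$ & $f$\\
\midrule
Agents $1,\dots,n-1$ & $d$ & $0$ & $0$\\
Agent $n$ & $d$ & $0$ & $b$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{lemma}\label{lem:zero}
Example~\ref{ex:zero} has no WEFX allocation.
\end{lemma}
\begin{proof}
Suppose that $\bX$ is WEFX.
If some agent $j$ has no large chore, then some agent $i$ has at least two, and
\begin{equation}\label{eq:onelarge}
\frac{\hc_i(X_i)}{w_i}\geq\frac{d}{W}>b\geq\frac{c_i(X_j)}{w_j}.
\end{equation}
Hence every agent has exactly one large chore.
If an agent $i<n$ holds $e$ or $f$, then $\hc_i(X_i)/w_i=d>d/W=c_i(X_n)/w_n$.
So agent $n$ holds both.
But then $\hc_n(X_n)/w_n=(d+b)/W>d=c_n(X_1)/w_1$, a contradiction.
\end{proof}

\subsection{Two Positive Values with Ratio Above Two}
The second construction has two types of agents with opposite preferences, as does the $\{1,4\}$ example of~\cite{LWZ26}.
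To reach every ratio above two, we make one agent heavy.
Her cost per unit of weight then changes in small steps, which lets her detect the small difference between two cheap chores and one costly chore in another bundle.

\begin{example}\label{ex:bivalued}
Let $k>2$, $\sigma=1/k$ and $n\geq3$.
Fix an integer $B\geq\max\{2k,\,2k/(k-2)\}$.
There are $B+2(n-1)$ chores, of which two are special and the rest are ordinary.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
 & Each ordinary chore & Each special chore\\
\midrule
Agents $1$ and $2$ & $k$ & $1$\\
Agents $3,\dots,n$ & $1$ & $k$\\
\bottomrule
\end{tabular}
\end{center}
Set $w_3=\dots=w_n=1$. Choose $w_2$, and then $w_1$, such that
\begin{equation}\label{eq:weights}
B-1+2\sigma<w_2<B
\qquad\text{and}\qquad
1<w_1<\min\left\{1+\sigma,\ \frac{w_2}{B-1+2\sigma}\right\}.
\end{equation}
This is possible because $2\sigma<1$.
\end{example}

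\begin{lemma}\label{lem:bivalued}
Example~\ref{ex:bivalued} has no WEFX allocation.
\end{lemma}
\begin{proof}
Divide the costs of agents $1$ and $2$ by $k$.
Now an ordinary chore costs $1$ to everyone.
A special chore costs $\sigma$ to agents $1$ and $2$, and $k$ to the others.
Call the $n-1$ agents other than agent $2$ \emph{light}.
Suppose that $\bX$ is WEFX.
We start with two observations.
\begin{enumerate}
\item[(i)] If $|X_2|\leq B$, then every agent $i\geq3$ has $\hc_i(X_i)<2$, and hence $|X_i|\leq2$.
Indeed, $B\geq2k$ gives $c_i(X_2)\leq B+2(k-1)\leq2(B-1)<2w_2$, and $i$ is WEFX towards agent $2$.
\item[(ii)] If $|X_1|\geq3$, then $\hc_1(X_1)/w_1>1$.
Indeed, there are only two special chores, so $\hc_1(X_1)\geq1+\sigma>w_1$.
\end{enumerate}

We first show that $|X_2|\geq B$.
Otherwise, the light agents hold more than $2(n-1)$ chores, and (i) forces $|X_1|\geq3$.
Since $c_1(X_2)\leq B-1<w_2$, observation (ii) shows that agent $1$ is not WEFX towards agent $2$.

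Next, $|X_2|\geq B$ and $B\geq2k/(k-2)$ imply
\[
\hc_2(X_2)\geq B-2\geq2\sigma B>2\sigma w_2.
\]
A bundle without ordinary chores costs agent $2$ at most $2\sigma$, and all weights are at least $1$.
Therefore, every light agent holds an ordinary chore.
Two cases remain.

\paragraph{Case 1: $|X_2|\geq B+1$.}
The light agents hold fewer than $2(n-1)$ chores, so some light agent $j$ holds just one.
Then $c_2(X_j)/w_j\leq1$, and WEFX gives $\hc_2(X_2)\leq w_2<B$.
If agent $2$ held at most one special chore, we would have $\hc_2(X_2)=|X_2|-1\geq B$.
So she holds both, and $\hc_2(X_2)=|X_2|-2+\sigma<B$ forces $|X_2|=B+1$.

By \eqref{eq:weights}, we now have $c_1(X_2)/w_2=(B-1+2\sigma)/w_2<1/w_1$.
Hence $\hc_1(X_1)<1$, and $X_1$ consists of one ordinary chore.
This leaves $2(n-2)$ chores for agents $3,\dots,n$, so some agent $i\geq3$ holds at least two.
For her,
\[
\frac{\hc_i(X_i)}{w_i}\geq1>\frac1{w_1}=\frac{c_i(X_1)}{w_1},
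\]
a contradiction.

\paragraph{Case 2: $|X_2|=B$.}
By (i), each agent $i\geq3$ holds at most two chores.
She holds no special chore, since together with her ordinary chore it would give $\hc_i(X_i)\geq k>2$.
The light agents hold $2(n-1)$ chores in total, so $|X_1|\geq2$.
If $|X_1|\geq3$, then some agent $i\geq3$ holds just one chore.
Then $c_1(X_i)/w_i=1$, and by (ii) agent $1$ is not WEFX towards $i$.

Thus $X_1$ consists of two chores, at least one of them ordinary, and $\hc_1(X_1)=1$.
At least one special chore must belong to agent $2$.
By \eqref{eq:weights},
\[
\frac{c_1(X_2)}{w_2}\leq\frac{B-1+\sigma}{w_2}<\frac1{w_1}=\frac{\hc_1(X_1)}{w_1},
\]
again a contradiction.
\end{proof}

We can now answer Question~1.

\begin{theorem}\label{thm:classification}
Let $n\geq3$. A cost set $V$ guarantees WEFX for $n$ agents if and only if $V\subseteq\{0,a\}$ or $V\subseteq[a,2a]$ for some $a>0$.
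\end{theorem}
\begin{proof}
Cost functions with values in $\{0,a\}$ are binary, and those with values in $[a,2a]$ are triangular.
So both conditions are sufficient by Theorem~\ref{thm:existence}.

Suppose that $V$ satisfies neither condition.
If $0\in V$, then $V$ also contains two distinct positive values, and Lemma~\ref{lem:zero} applies.
If $0\notin V$, then there are $x,y\in V$ with $y>2x$; otherwise $a=\inf V$ would be positive and $V\subseteq[a,2a]$.
Now apply Lemma~\ref{lem:bivalued} with $k=y/x$, multiplying all costs by $x$.
\end{proof}

By Theorem~\ref{thm:existence}, the cost sets on this list can also be combined.
If each agent draws her costs from her own set, and each of these sets guarantees WEFX for three agents, then a WEFX allocation exists.

\section{WEFX and fPO Allocations}\label{sec:fpo}
We now add efficiency.
We first give two positive results for bi-valued costs, and then show that three values are always too many.

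\subsection{Two Values with Ratio at Most Two}
Algorithm~\ref{alg:main} leaves open which cheapest chore an agent takes.
We make these choices by a matching.

\begin{lemma}\label{lem:fpo}
If all costs lie in $\{1,k\}$ with $1<k\leq2$, then a WEFX and fPO allocation can be computed in polynomial time.
\end{lemma}
\begin{proof}
All agents are triangular and no cost is zero, so every unit is a single.
Compute the sizes $s_i$ and the order of the $m$ turns as in Section~\ref{sec:existence}.
We do this also when $m\leq n$, in which case $s_i\in\{0,1\}$ and an agent with $s_i=0$ has no turn.

Form a bipartite graph that joins each turn $(i,t)$ to all chores $e$ with $c_i(e)=1$.
Scan the turns in order.
Accept a turn if it can be matched to a chore simultaneously with all previously accepted turns, and reject it otherwise.
The matchable sets of turns form a matroid~\cite{EF65}, so the number of accepted turns equals the size $\nu$ of a maximum matching.
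At the end, fix a matching $\mu$ of the accepted turns, and assign the remaining chores bijectively to the rejected turns.
Let $\bX$ be the resulting allocation.

\paragraph{Fairness.}
If $m\leq n$, then no agent holds two chores, and $\bX$ is WEFX.
Otherwise, it suffices to show that $\bX$ is a possible output of Algorithm~\ref{alg:main}.
An accepted turn receives a chore of cost $1$, which is cheapest.
Consider a rejected turn $\tau$ of agent $i$.
Suppose that a chore $e$ with $c_i(e)=1$ is assigned to $\tau$ or to a later turn.
Then the edge $(\tau,e)$ extends the restriction of $\mu$ to the turns before $\tau$, contradicting the rejection.
Hence all chores remaining at $\tau$ cost agent $i$ exactly $k$, and she again receives a cheapest one.

\paragraph{Efficiency.}
In any allocation with bundle sizes $s_1,\dots,s_n$, at most $\nu$ chores cost $1$ to their holders, and $\bX$ attains this bound.
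So $\bX$ is optimal among the integral solutions of the transportation problem
\[
\min\sum_{i\in N}\sum_{e\in M}x_{ie}\ln c_i(e)
\quad\text{subject to}\quad
\sum_{e\in M}x_{ie}=s_i,\quad\sum_{i\in N}x_{ie}=1,\quad x\geq0.
\]
The feasible polytope is integral, so $\bX$ is an optimal solution of this linear program.
By duality and complementary slackness, there are reals $\alpha_i$ and $\beta_e$ with $\alpha_i+\beta_e\leq\ln c_i(e)$ for all $i$ and $e$, and with equality when $e\in X_i$.
Thus each chore is held by an agent who minimizes $\exp(-\alpha_i)\,c_i(e)$, and $\bX$ is fPO by Lemma~\ref{lem:multipliers}.
The linear program is used only in the analysis; the algorithm solves at most $m$ bipartite matching problems.
\end{proof}

\subsection{Two Values and Two Agents}
With two agents, the ratio between the two values plays no role.
This also shows that Theorem~\ref{thm:classification} does not extend to $n=2$.

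\begin{lemma}\label{lem:two}
If $n=2$ and all costs lie in $\{1,k\}$ with $k>1$, then a WEFX and fPO allocation can be computed in polynomial time.
\end{lemma}
\begin{proof}
First give each chore on which the agents disagree to the agent for whom it costs $1$.
Call the other chores \emph{common}.
Allocate them one by one, those of cost $k$ first.
Each goes to an agent $i$ for whom currently $c_j(X_i)/w_i\leq c_i(X_j)/w_j$, where $j$ is the other agent.
At least one agent satisfies this condition.

Suppose that agent $i$ holds $S$ and receives a common chore $e$.
We claim that $\hc_i(S\cup\{e\})\leq c_j(S)$.
If $e$ costs $k$, then all chores in $S$ cost $k$ to agent $j$, so $\hc_i(S\cup\{e\})\leq k|S|=c_j(S)$.
If $e$ costs $1$, then $\hc_i(S\cup\{e\})=c_i(S)\leq c_j(S)$.
By the claim and the choice of $i$, she is WEFX towards $j$ after this step.
Bundles only grow, so every agent who receives a common chore is WEFX towards the other once all common chores are allocated.

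The allocation at this point is fPO by Lemma~\ref{lem:multipliers} with $y_1=y_2=1$.
If it is WEFX, we are done.
Otherwise, assume without loss of generality that agent $1$ is not WEFX towards agent $2$.
Then she holds no common chore, so each of her chores costs $1$ to her and $k$ to agent $2$.
Move her chores to agent $2$ one by one, and stop as soon as she is WEFX towards agent $2$.

Let $\bX$ be the final allocation, and let $S$ be the bundle of agent $2$ before the last move.
The violation before that move gives $|X_1|/w_1>c_1(S)/w_2\geq|S|/w_2$.
Therefore,
\[
\frac{\hc_2(X_2)}{w_2}\leq\frac{k|S|}{w_2}<\frac{k|X_1|}{w_1}=\frac{c_2(X_1)}{w_1},
\]
and $\bX$ is WEFX.
Finally, $kc_1(e)\geq c_2(e)$ for all $e\in M$, with equality for $e\in X_1$.
Hence $\bX$ is fPO by Lemma~\ref{lem:multipliers} with $y_1=k$ and $y_2=1$.
\end{proof}

\subsection{Incompatibility for Three Values}

\begin{lemma}\label{lem:three}
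For all $0\leq a<b<d$ and $n\geq2$, the set $\{a,b,d\}$ does not guarantee WEFX and fPO for $n$ agents.
\end{lemma}
\begin{proof}
Agents $1,\dots,n-1$ have weight $1$, and agent $n$ has a weight $W$ with $1<W<d/b$.
There are $n$ large chores, each of cost $d$ to everyone.
One more chore $f$ costs $b$ to agent $n$ and $a$ to the others.

Let $\bX$ be WEFX.
As in \eqref{eq:onelarge}, every agent holds exactly one large chore.
If an agent $i<n$ held $f$, we would have $\hc_i(X_i)/w_i=d>d/W=c_i(X_n)/w_n$.
So agent $n$ holds $f$.
Now move $f$ to agent $1$, and move an $a/d$ fraction of her large chore to agent $n$.
The cost of agent $1$ is unchanged, and the cost of agent $n$ falls by $b-a>0$.
Hence $\bX$ is not fPO.
\end{proof}

Each agent in this instance uses only two values, and their ratio can be arbitrarily close to one.
So Lemma~\ref{lem:fpo} does not extend to agents with different ratios, even though WEFX alone is still guaranteed for them.
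We can now answer Question~2.

\begin{theorem}\label{thm:efficient}
For $n\geq3$, a cost set $V$ guarantees WEFX and fPO for $n$ agents if and only if $V\subseteq\{0,a\}$ or $V\subseteq\{a,b\}$ for some $0<a\leq b\leq2a$.
For $n=2$, it does so if and only if $|V|\leq2$.
In all positive cases, such an allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:three} excludes every set with at least three elements.
Theorem~\ref{thm:lwz} covers the sets with at most one positive element.
After scaling, the remaining sets are $\{1,k\}$ with $k>1$.
For $n=2$, Lemma~\ref{lem:two} applies.
For $n\geq3$, Lemma~\ref{lem:fpo} gives the guarantee when $k\leq2$, and Lemma~\ref{lem:bivalued} rules it out when $k>2$.
\end{proof}

\section{Conclusion and Open Problems}
For three or more agents with additive costs, exactly two kinds of cost sets guarantee WEFX: the binary ones, and those whose values are within a factor of two.
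One algorithm handles both kinds, even within the same instance.
Requiring fPO as well leaves only the sets on this list that have at most two elements.

We leave three questions open.
First, which cost sets guarantee WEFX for exactly two agents?
Every set with two elements does, but our results do not decide sets such as $\{1,2,3\}$.
Second, do costs in $[1,2]$ always admit a WEFX allocation that is Pareto optimal among integral allocations?
For positive costs, the improvement in Lemma~\ref{lem:three} splits a chore, so it does not settle this.
Third, for a fixed finite cost set outside our list, how hard is it to decide whether a given instance has a WEFX allocation?

\begin{thebibliography}{CKM{\etalchar{+}}19}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[BY82]{BY82}
M.~L. Balinski and H.~P. Young.
\newblock \emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
\newblock Yale University Press, 1982.

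\bibitem[CISZ21]{CISZ21}
M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick.
\newblock Weighted envy-freeness in indivisible item allocation.
\newblock \emph{ACM Transactions on Economics and Computation}, 2021.

\bibitem[CKM$^+$19]{CKMPSW19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
\newblock The unreasonable fairness of maximum Nash welfare.
\newblock \emph{ACM Transactions on Economics and Computation}, 2019.

\bibitem[CSS21]{CSS21}
M.~Chakraborty, U.~Schmidt-Kraepelin, and W.~Suksompong.
\newblock Picking sequences and monotonicity in weighted fair division.
\newblock \emph{Artificial Intelligence}, 2021.

\bibitem[EF65]{EF65}
J.~Edmonds and D.~R. Fulkerson.
\newblock Transversals and matroid partition.
\newblock \emph{Journal of Research of the National Bureau of Standards}, 69B, 1965.

\bibitem[GHLT23]{GHLT23}
Y.~Gafni, X.~Huang, R.~Lavi, and I.~Talgam-Cohen.
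\newblock Unified fair allocation of goods and chores via copies.
\newblock \emph{ACM Transactions on Economics and Computation}, 2023.

\bibitem[GM25]{GM25}
J.~Garg and A.~Murhekar.
\newblock Existence of 2-EFX allocations of chores.
\newblock arXiv:2507.19461, 2025.

\bibitem[HT26]{HT26}
W.~He and B.~Tao.
\newblock EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence.
\newblock arXiv:2606.08872, 2026.

\bibitem[LLTZ26]{LLTZ26}
Z.~Lin, S.~Liu, B.~Tao, and S.~Zhou.
\newblock Almost envy-freeness for additive mixed manna with entitlements: Deterministic and randomized guarantees.
\newblock arXiv:2609.02724, 2026.

\bibitem[LLW22]{LLW22}
B.~Li, Y.~Li, and X.~Wu.
\newblock Almost (weighted) proportional allocations for indivisible chores.
\newblock In \emph{WWW}, 2022.

\bibitem[LWZ25]{LWZ25}
Z.~Lin, X.~Wu, and S.~Zhou.
\newblock Approximately EFX and fPO allocations for bivalued chores.
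\newblock In \emph{IJCAI}, 2025.

\bibitem[LWZ26]{LWZ26}
Z.~Lin, X.~Wu, and S.~Zhou.
\newblock Revisiting EFX and fPO allocations for binary chores.
\newblock arXiv:2609.13970, 2026.

\bibitem[LZ26]{LZ26}
Liu and Zhang.
\newblock arXiv:2604.08345, 2026.
\newblock Result quoted as reported in~\cite{LWZ26}.

\bibitem[Mah25]{Mah25}
R.~Mahara.
\newblock Existence of fair and efficient allocation of indivisible chores.
\newblock arXiv:2507.09544, 2025.

\bibitem[NT25]{NT25}
T.~Y. Neoh and N.~Teh.
\newblock Understanding EFX allocations: Counting and variants.
\newblock In \emph{AAAI}, 2025.

\bibitem[SHY24]{SHY24}
M.~Springer, M.~Hajiaghayi, and H.~Yami.
\newblock Almost envy-free allocations of indivisible goods or chores with entitlements.
\newblock In \emph{AAAI}, 2024.

\bibitem[Teh26]{Teh26}
N.~Teh.
\newblock Weighted fair division of indivisible mixed manna.
\newblock arXiv:2609.01580, 2026.

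\bibitem[TWYZ25]{TWYZ25}
B.~Tao, X.~Wu, Z.~Yu, and S.~Zhou.
\newblock On the existence of EFX (and Pareto-optimal) allocations for binary chores.
\newblock \emph{Theoretical Computer Science}, 2025.

\bibitem[WZZ25]{WZZ25}
X.~Wu, C.~Zhang, and S.~Zhou.
\newblock Weighted EF1 allocations for indivisible chores.
\newblock \emph{Artificial Intelligence}, 2025.

\end{thebibliography}
\end{document}
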